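\documentclass[journal]{new-aiaa}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts}
\usepackage{bm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$}

\title{Undecidability of Consensus for Linear Multi-Agent Systems with Agent-dependent Gains and Non-uniform Time-varying Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether consensus under non-uniform time-varying delays admits an exact test. We consider two identical high-order linear agents, each with its own feedback gain, and fixed upper bounds on the delays and their derivatives. One delay is non-increasing and at most $\ln 2$. The other is at most $40$ and has derivative at most $1/2$. We prove that no algorithm decides, from rational system matrices of arbitrary dimension, whether the agents reach consensus for all such delays. The same holds for asymptotic and for exponential stability of a linear system with these two delays. Hence no effectively constructed finite set of matrix inequalities is necessary and sufficient, and the convergence time has no computable bound. The case of a gain common to all agents is not settled.
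\end{abstract}

\section{Introduction}
\label{sec:intro}
Consensus protocols steer a group of agents to a common state using only the information exchanged between neighbors. In a real network this information arrives late. The delay differs from link to link, depends on the direction of transmission, and changes with time. Usually only upper bounds on each delay and on its derivative are known, and one would like to determine whether consensus is reached for every delay within these bounds.

Exact answers are available in special cases. For integrator agents on an undirected graph, Ref.~\cite{olfati} finds the margin for a uniform constant delay. Ref.~\cite{bliman} finds the margins for non-uniform constant delays and for a uniform time-varying delay, but obtains only a sufficient condition when the delays are both non-uniform and time-varying. For high-order linear agents on a directed graph, Bhusal and Subbarao \cite{bhusal} reduce consensus to the stability of an error system of the form
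\begin{equation}
\dot{\mathbf z}(t)=\mathbf A_0\mathbf z(t)+\sum_{k=1}^r\mathbf A_k\mathbf z(t-\tau_k(t)),\qquad 0\le\tau_k(t)\le\bar\tau_k,\quad \dot\tau_k(t)\le\mu_k<1,
\label{general}
\end{equation}
and propose a linear matrix inequality (LMI) as a sufficient condition. Sufficient LMI conditions continue to appear \cite{naderi}, and hierarchies of such conditions have been developed to reduce their conservatism \cite{seuret}. For known constant delays, there are necessary and sufficient tests of explicitly bounded size \cite{gomez}. It is natural to ask whether an exact test exists for \eqref{general}.

The known negative results leave this question open. Robust stability under unknown constant delays is NP-hard \cite{toker}, which allows an exact but expensive test. Stability is undecidable for piecewise affine systems \cite{bbkpt} and for polynomial vector fields \cite{korda,shevchenko}, but these systems are nonlinear. The closest results concern switched linear systems. There, boundedness and non-positivity of the largest Lyapunov exponent are undecidable in discrete time \cite{blondel} and, by a recent reduction, in continuous time \cite{switched}. Neither property is convergence to zero. To our knowledge, the decidability of asymptotic stability under switching among finitely many matrices is still open \cite{jungers}.

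This paper proves that asymptotic and exponential stability of \eqref{general} are undecidable. Two delays suffice, with the fixed bounds $(\bar\tau_1,\mu_1)=(\ln2,0)$ and $(\bar\tau_2,\mu_2)=(40,1/2)$. The input consists of rational matrices, whose dimension is not fixed. It follows that consensus is undecidable for two identical linear agents under the protocol of \cite{bhusal}, provided that each agent may use its own gain. In the proof, the first delay is used to build averaging filters with finite memory. A solution that does not decay must then contain rigid pulses, and the bound on the derivative of the second delay forces the positions of these pulses to carry out a computation. The use of the immortality problem to study stability is taken from \cite{bbkpt}. Computing with the times of events and with clocks of different rates is an idea from hybrid automata \cite{henzinger}.

Section~\ref{sec:primer} collects the preliminaries and states the problem, and Section~\ref{sec:protocol} introduces the protocol. Section~\ref{sec:main} proves the main theorem and its consequences. Section~\ref{sec:example} gives an example in which only aperiodic delays prevent consensus, and Section~\ref{sec:conclusion} concludes.

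\section{Preliminaries and Problem Formulation}
\label{sec:primer}
\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, the identity matrix is $\mathbf I$, and $|E|$ is the Lebesgue measure of a set $E$. We write $h=\ln2$ and $\|\mathbf z_t\|=\max_{t-40\le s\le t}\|\mathbf z(s)\|$. The one-sided limits of a function $\theta$ are $\theta(t\pm)$. For a number $p$ and an interval $I$, $p+I$ is the translate of $I$ by $p$.

\subsection{Preliminaries}
A \emph{polyhedral relation} is a set $\mathcal R\subset[0,1]^d\times[0,1]^d$ that is a finite union of closed polytopes, each given by rational linear inequalities. A \emph{chain} is a sequence $\rho(m)$ with $(\rho(m),\rho(m+1))\in\mathcal R$ for all consecutive indices. The relation is \emph{immortal} if it has a chain indexed by $m=0,1,2,\dots$, and \emph{mortal} otherwise. By compactness, a relation with arbitrarily long finite chains has a chain indexed by $\mathbb Z$. In particular, mortality can always be confirmed by solving finitely many linear programs.

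The following lemma is the only undecidability result that we use.

\begin{lem}\label{lem_hooper}\cite{hooper}
No algorithm decides whether a given Turing machine has a configuration, with arbitrary state and arbitrary infinite tape, from which it never halts.
\end{lem}

The standard coding of a tape by two real numbers \cite{moore,bbkpt} gives the next statement. We recall the argument in the Appendix.

\begin{lem}\label{lem_relation}
No algorithm decides whether a given polyhedral relation is immortal.
\end{lem}

\subsection{Problem Formulation}
Consider two agents with identical dynamics
\begin{equation}
\dot{\mathbf x}_i(t)=\mathbf A\mathbf x_i(t)+\mathbf B\mathbf u_i(t),\qquad \mathbf x_i\in\R^n,\quad i=1,2,
\label{agent}
\end{equation}
where $(\mathbf A,\mathbf B)$ is stabilizable. Each agent receives information from the other, so the graph is strongly connected and has two edges. The problem is to decide, from rational $\mathbf A$, $\mathbf B$ and rational feedback gains, whether consensus is reached for all delays in the class defined below.

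\section{Distributed Control Protocol}
\label{sec:protocol}
\begin{defn}
The agents reach consensus if, for all continuous initial functions, $\mathbf x_1(t)$ and $\mathbf x_2(t)$ converge to the same limit as $t\to\infty$.
\end{defn}

The agents use the delayed relative states,
\begin{equation}
\mathbf u_1(t)=\mathbf K_1(\mathbf x_2-\mathbf x_1)(t-\tau_1(t)),\qquad
\mathbf u_2(t)=\mathbf K_2(\mathbf x_1-\mathbf x_2)(t-\tau_2(t)).
\label{protocol}
\end{equation}
The delays are called \emph{admissible} if they are continuously differentiable on $[0,\infty)$ and
\begin{equation}
0\le\tau_1(t)\le\ln2,\quad\dot\tau_1(t)\le0,\qquad\qquad 0\le\tau_2(t)\le40,\quad\dot\tau_2(t)\le\tfrac12 .
\label{class}
\end{equation}
As in \cite{bhusal}, the derivatives are bounded from above only. The consensus error $\mathbf z=\mathbf x_1-\mathbf x_2$ satisfies
\begin{equation}
\dot{\mathbf z}(t)=\mathbf A\mathbf z(t)-\mathbf B\mathbf K_1\mathbf z(t-\tau_1(t))-\mathbf B\mathbf K_2\mathbf z(t-\tau_2(t)).
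\label{error}
\end{equation}
Consensus implies $\mathbf z(t)\to0$. If $\mathbf A$ is Hurwitz the converse holds, because the inputs, and hence both states, then tend to zero. We call \eqref{error} \emph{exponentially stable} if there are $C,\gamma>0$ such that $\|\mathbf z_t\|\le Ce^{-\gamma t}\|\mathbf z_0\|$ for all $t\ge 0$, all solutions and all admissible delays.

\section{Main Results}
\label{sec:main}
This section reduces the mortality of a polyhedral relation to consensus. Two lemmas prepare the reduction. The first rewrites a relation in terms of one kind of constraint, which a time-varying delay will be able to enforce.

A \emph{constraint system} consists of a finite set $V$ with a distinguished element $o$, and a finite list of constraints $(v,v',w,w',e)\in V^4\times\{0,1,2\}$. A pair $\xi,\xi^+\in\R^V$ satisfies such a constraint if
\begin{equation}
\xi^+_{w'}-\xi^+_w\ \ge\ \Delta/2,\quad\text{with equality when }\Delta<2,\qquad\text{where }\Delta=\xi_{v'}-\xi_v+e.
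\label{constraint}
\end{equation}
A \emph{run} is a sequence $\xi(m)\in\R^V$ such that $\xi_o(m)=0$, $|\xi_v(m)-\xi_w(m)|\le3/2$ for all $v,w$, and each pair $\xi(m),\xi(m+1)$ satisfies all constraints.

\begin{lem}\label{lem_constraint}
From a polyhedral relation $\mathcal R$ one can compute a constraint system with the following properties.
\begin{enumerate}
\item[(a)] If $\mathcal R$ is immortal, there is a run indexed by $\mathbb Z$ with all entries in $[-1/4,5/4]$.
\item[(b)] There is a linear map $\Pi$ such that, for every run $\xi(0),\xi(1),\dots$, the sequence $\Pi\xi(1),\Pi\xi(2),\dots$ is a chain of $\mathcal R$.
\end{enumerate}
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

The second lemma provides a filter that is an average for every constant value $\sigma$ of the first delay. It has finite memory only when $\sigma=h$.

\begin{lem}\label{lem_kernel}
For every odd $q\ge1$ one can compute rational functions $R_0,R_1,R_2$ with rational coefficients, negative poles and relative degree $q+2$, such that the following holds. For $0\le\sigma\le h$, the impulse response $\phi_\sigma$ of
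\[
R_0(s)+R_1(s)e^{-s\sigma}+R_2(s)e^{-2s\sigma}
\]
has integral $1$. If $\sigma<h$, it is positive on $(0,\infty)$. If $\sigma=h$, it is positive on $(0,2h)$ and zero elsewhere.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm_main}
There is an algorithm that, given a polyhedral relation $\mathcal R$, computes rational matrices $\mathbf A,\mathbf K_1,\mathbf K_2$ and $\mathbf B=\mathbf I$, with $\mathbf A$, $\mathbf A-\mathbf B\mathbf K_1$ and $\mathbf A-\mathbf B\mathbf K_2$ Hurwitz, such that:
\begin{enumerate}
\item[(i)] if $\mathcal R$ is mortal, then \eqref{error} is exponentially stable;
\item[(ii)] if $\mathcal R$ is immortal, then for $\tau_1\equiv\ln2$ and some admissible $\tau_2\in C^\infty$, \eqref{error} has a solution that does not tend to zero.
\end{enumerate}
Consequently, for rational matrices of arbitrary dimension and the delay class \eqref{class}, each of the following is undecidable: consensus of \eqref{agent}--\eqref{protocol} for all admissible delays, asymptotic stability of \eqref{error} for all admissible delays, and exponential stability of \eqref{error}.
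\end{thm}

\begin{proof}
The last assertion follows from (i), (ii) and Lemma~\ref{lem_relation}. Steps 1 and 2 construct the matrices, Steps 3--5 prove (i), and Steps 6 and 7 prove (ii).

\medskip\noindent\textbf{Step 1: A system of averaging equations.}
Take the constraint system of Lemma~\ref{lem_constraint}. For every $w\in V$, add the constraint $(o,o,w,w,0)$, which every pair satisfies. Give each constraint and each ordered pair $(v,w)\in V^2$ its own number $g\in\{1,\dots,G\}$, and put
\[
T=50(G+1),\qquad a_g=50g,\qquad c_g=T-a_g-2.
\]
Apply Lemma~\ref{lem_kernel} with $q=24T+1$. For a constant $\sigma\in[0,h]$, let $S$ be the delay by $\sigma$, and let $\Phi$ be convolution with $\phi_\sigma$. Put $\theta(t)=t-\tau_2(t)$ and $Df=f\circ\theta$.

We introduce a scalar signal $y_v$ for each $v\in V$, and a further signal $y_{[\ell]}$ for each $\ell\in\{\frac54,\frac64,\dots,T-1\}$. The index $[1]$ stands for $o$. A \emph{term} is a quadruple $(\varepsilon,[a,b],c,w)$, where $\varepsilon=\pm1$, the numbers $a<b$ and $c$ are nonnegative multiples of $1/4$, and $w$ is the index of a signal. Its value is the function
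\begin{equation}
\frac{\varepsilon}{4(b-a)}\sum_{j=4a}^{4b-1}S^{2j}\,\Phi\,D\,S^{8c}\,y_w .
\label{term}
\end{equation}
Terms are assigned to the signals as follows.
\begin{itemize}
\item \emph{Transfer terms.} For the constraint $(v,v',w,w',e)$ with number $g$,
\[
y_v\text{ gets }(-1,[a_g-1,a_g],c_g,w),\qquad y_{v'}\text{ gets }(-1,[a_g-e-1,a_g-e],c_g,w').
\]
\item \emph{Separating terms.} For the pair $(v,w)$ with number $g$, let $d_{vw}=1$ if $v=w$ and $d_{vw}=5/2$ otherwise. Then
\[
y_v\text{ gets }(+1,[a_g+d_{vw},a_g+d_{vw}+7],c_g,[T-1]),\qquad y_w\text{ gets }(-1,[a_g-7,a_g],c_g,[T-1]).
\]
\item \emph{Return terms.} For $\ell\ge5/4$,
\[
y_{[\ell]}\text{ gets }\bigl(+1,[\ell,\ell+\tfrac14],\,2T-\ell-\tfrac{27}4,\,[\ell-\tfrac14]\bigr).
\]
\end{itemize}
Each signal is required to equal the arithmetic mean of the values of its terms. We write these equations as
\begin{equation}
\mathbf y=\mathcal K\mathbf y.
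\label{signals}
\end{equation}
Every term has $1\le a<b\le T$ and $c\le2T$.

\medskip\noindent\textbf{Step 2: Realization.}
For each pair $(w,c)$ occurring in a term, put $\zeta_{w,c}=S^{8c}y_w$. By \eqref{term} and \eqref{signals}, $\zeta_{w,c}$ is a rational linear combination of signals $S^jR_iD\zeta'$, where $\zeta'$ is again one of the $\zeta_{w,c}$ and $1\le j\le24T+2$. Since $R_i$ has relative degree $24T+3$, the function $(s+1)^jR_i(s)$ is strictly proper and stable. Realize each such summand by the cascade
\[
\dot\eta_1(t)=-\eta_1(t)+\zeta'(t-\tau_2(t)),\qquad \dot\eta_k(t)=-\eta_k(t)+\eta_{k-1}(t-\tau_1(t)),\quad k=2,\dots,j,
\]
followed by a stable companion realization of $(s+1)^jR_i(s)$ with input $\eta_j(t-\tau_1(t))$. Define each $\zeta_{w,c}$ as the corresponding linear combination of the outputs of these last blocks.

Collecting all states in $\mathbf z$ gives a system \eqref{error} with rational matrices and $\mathbf B=\mathbf I$. The matrix $\mathbf A$ is block diagonal and Hurwitz. The matrix $\mathbf K_1$ only connects consecutive blocks of a cascade, and $\mathbf K_2$ only connects last blocks to first blocks. Hence each $\mathbf A-\mathbf K_i$ is block triangular in a suitable order, and is Hurwitz.

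Let $\tau_1\equiv\sigma$. If a solution is defined and bounded on a left half-line, the state of each block is the convolution of its input with its impulse response. Replacing $S^{8c}y_w$ by $\zeta_{w,c}$ in \eqref{term} and taking means then defines bounded signals $\mathbf y$. They satisfy $\zeta_{w,c}=S^{8c}y_w$, and so they solve \eqref{signals}. If $\mathbf y=0$, then $\mathbf z=0$. Conversely, a bounded solution of \eqref{signals} yields a bounded solution $\mathbf z$ by the same convolutions. For a discontinuous delay, \eqref{error} is understood in integral form.

\medskip\noindent\textbf{Step 3: An extremal solution.}
Suppose that \eqref{error} is not exponentially stable. We shall show that $\mathcal R$ is immortal. By Gronwall's inequality, there is an $L$ such that $\|\mathbf z_t\|\le e^{Lt}\|\mathbf z_0\|$ for all delays.

For every integer $k\ge1$ there are admissible delays and a solution with
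\[
\tau_1(0)-\tau_1(k)\le1/k,\qquad \|\mathbf z_k\|>\tfrac12\|\mathbf z_0\|.
\]
Indeed, suppose this fails for some $k$. An admissible $\tau_1$ drops by more than $1/k$ on at most $k$ of the intervals $[ik,(i+1)k]$. The norm is at least halved across each of the others, which gives exponential stability.

For the $k$th solution, let $t_k\in[0,k]$ maximize $e^{t/\sqrt k}\|\mathbf z_t\|$. Then $e^{(L+1)t_k}\ge e^{\sqrt k}/2$, so $t_k\to\infty$. Translate $t_k$ to $0$ and normalize. This gives $\|\mathbf z_0\|=1$ and $\|\mathbf z_t\|\le e^{|t|/\sqrt k}$ on $[-t_k,0]$. The solutions are locally equi-Lipschitz, and the functions $\theta(t)-t/2$ are nondecreasing. By the theorems of Arzel\`a--Ascoli and Helly, a subsequence converges, locally uniformly in $\mathbf z$ and pointwise in $\theta$. By dominated convergence, the limit is a bounded nonzero solution on $(-\infty,0]$. Its first delay is a constant $\sigma\in[0,h]$.

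Step 2 now gives a bounded nonzero solution of \eqref{signals}, which we scale so that $\sup_{v,t}|y_v(t)|=1$. Since $\phi_\sigma'$ is integrable, all solutions of \eqref{signals} bounded by $1$ have a common Lipschitz constant. Thus the set $\mathcal Y$ of pairs $(\mathbf y,\theta)$ on $(-\infty,0]$ that are limits of translates of our solution is sequentially compact. Its elements solve \eqref{signals} and are bounded by $1$. In one of them, some signal takes the value $\pm1$.

From here until the end of the proof, \emph{time is measured in units of $8h$}. The bound on $\dot\tau_2$ is unchanged, and the bound $40$ becomes $H=5/\ln2\in(7,8)$. Every element of $\mathcal Y$ satisfies
\begin{equation}
t-H\le\theta(t)\le t,\qquad \theta(t)-t/2\ \text{ is nondecreasing}.
\label{theta}
\end{equation}
If $\sigma=h$, the value of \eqref{term} at $t$ is an average of $\varepsilon\,y_w(\theta(s)-c)$ over $s\in[t-b,t-a]$, with a density that is positive almost everywhere. An average of numbers in $[-1,1]$ equals $\varsigma\in\{-1,1\}$ only if almost all of them do. Therefore, for every term of $y_v$,
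\begin{equation}
y_v(t)=\varsigma\quad\Longrightarrow\quad y_w(\theta(s)-c)=\varepsilon\varsigma\ \text{ for almost all }s\in[t-b,t-a].
\label{tight}
\end{equation}
If $\sigma<h$, the same conclusion holds for almost all sufficiently negative $s$, with $c\sigma/h$ in place of $c$.

In either case, the value $\pm1$ passes along separating and return terms until it reaches $y_{[1]}=y_o$. If $\sigma<h$, the two separating terms of the pair $(o,o)$ would then force one function to equal both $1$ and $-1$ almost everywhere on a half-line. Hence $\sigma=h$.

\medskip\noindent\textbf{Step 4: Pulses.}
Let $v,w\in V$ and $y_v(t)=y_w(t')=\varsigma\in\{-1,1\}$. By \eqref{tight}, the separating terms of $(v,w)$ force the same function to equal $\varsigma$ on $t-a_g-d_{vw}+[-7,0]$ and $-\varsigma$ on $t'-a_g+[0,7]$. These intervals overlap when $d_{vw}<t-t'<d_{vw}+14$. It follows that
\begin{equation}
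y_v(t)=y_w(t')=\varsigma\ \text{ and }\ t-t'<15\quad\Longrightarrow\quad t-t'\le d_{vw}.
\label{separation}
\end{equation}

We say that $y_v$ has a \emph{$\varsigma$-pulse at $p$} if $y_v(p)=y_v(p+1)=\varsigma$. We claim that $y_o$ has a pulse in some element of $\mathcal Y$. By compactness, there is a largest $\lambda\in[0,1]$ for which some element has $y_o(0)=y_o(-\lambda)=\varsigma\in\{-1,1\}$. Apply \eqref{tight} at these two times to a term of the constraint $(o,o,o,o,0)$. It gives $y_o(\theta(s)-c_g)=-\varsigma$ almost everywhere on an interval of length $1+\lambda$. Letting $s$ tend to the two ends, we find two times at which $y_o=-\varsigma$. By \eqref{theta}, their distance lies between $(1+\lambda)/2$ and $2+H$, and by \eqref{separation} it is at most $1$. Maximality gives $\lambda\ge(1+\lambda)/2$, so $\lambda=1$. We fix this element of $\mathcal Y$.

The same argument applies to any transfer term $(-1,[a_g-e-1,a_g-e],c_g,w)$ of a signal $y_v$ with a $\varsigma$-pulse at $p$. Put $\alpha=p-a_g+e$. Then $y_w=-\varsigma$ at the times $\theta(\alpha+)-c_g$ and $\theta((\alpha+2)-)-c_g$. Their distance is at least $1$ by \eqref{theta}, and at most $1$ by \eqref{separation}. Hence
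\begin{equation}
y_w\text{ has a $(-\varsigma)$-pulse at }\theta(\alpha+)-c_g,\qquad \theta(s)-s/2\text{ is constant on }(\alpha,\alpha+2).
\label{rigid}
\end{equation}

\medskip\noindent\textbf{Step 5: The pulses form a run.}
Call $(p_v)_{v\in V}$ a \emph{$\varsigma$-frame} if each $y_v$ has a $\varsigma$-pulse at $p_v$ and $|p_v-p_w|\le3/2$ for all $v,w$. Given a $\varsigma$-frame, apply \eqref{rigid} to all transfer terms. Because of the constraints $(o,o,w,w,0)$, every $y_w$ with $w\in V$ receives a $(-\varsigma)$-pulse. Since $a_g+c_g=T-2$, both ends of all these pulses lie in
\[
p_o-T+2+\bigl[-\tfrac32-H,\ \tfrac{11}2\bigr],
\]
an interval of length $7+H<15$. By \eqref{separation}, all pulses received by one signal $y_w$ are at the same position $p_w^+$. Again by \eqref{separation}, $p_v^++1-p_w^+\le5/2$ for $v\neq w$. Thus $(p_w^+)$ is a $(-\varsigma)$-frame. Using only the constraints $(o,o,w,w,0)$, the same reasoning produces a first frame from the pulse of $y_o$ found in Step 4. We obtain an infinite sequence of frames $p(0),p(1),\dots$, going backward in time.

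Consider a constraint $(v,v',w,w',e)$ and two consecutive frames $p$ and $p^+$. The two terms of the constraint give intervals $(\alpha,\alpha+2)$ and $(\alpha',\alpha'+2)$ in \eqref{rigid}, with
\[
\alpha'-\alpha=p_{v'}-p_v+e=:\Delta\ge-\tfrac32,\qquad p^+_{w'}-p^+_w=\theta(\alpha'+)-\theta(\alpha+).
\]
If $\Delta<2$, the intervals overlap. Then $\theta(s)-s/2$ has the same value on both, so $p^+_{w'}-p^+_w=\Delta/2$. If $\Delta\ge2$, then \eqref{theta} gives $p^+_{w'}-p^+_w\ge\Delta/2$. This is \eqref{constraint}. Hence $\xi_v(m)=p_v(m)-p_o(m)$ is a run, and $\mathcal R$ is immortal by Lemma~\ref{lem_constraint}(b). This proves (i).

\medskip\noindent\textbf{Step 6: A solution built from a run.}
Let $\mathcal R$ be immortal, take the run of Lemma~\ref{lem_constraint}(a), and let $\sigma=h$. Put $p_v(m)=-mT+\xi_v(m)$. Let $\mathcal C$ be the set of continuous signals on $\R$, bounded by $1$, such that for all $m\in\mathbb Z$, $v\in V$ and $\ell$,
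\begin{equation}
y_v=(-1)^m\ \text{ on }p_v(m)+[0,1],\qquad y_{[\ell]}=(-1)^m\ \text{ on }-mT+[0,\ell].
\label{pattern}
\end{equation}
This set is nonempty, convex and closed under locally uniform convergence. We construct a piecewise linear $\tau_2$ for which $\mathcal K\mathcal C\subset\mathcal C$. It suffices that every term of a signal has the value $(-1)^m$ on the $m$th interval prescribed for that signal in \eqref{pattern}. For each $m$ and $g$, we first define $\tau_2$ on an \emph{active interval} near $-mT-a_g$.

\emph{Transfer terms.} Let $g$ be the number of $(v,v',w,w',e)$. Put $\alpha=p_v(m)-a_g$ and $\alpha'=p_{v'}(m)-a_g+e$. The two terms use $\theta$ on $I=\alpha+[0,2]$ and $I'=\alpha'+[0,2]$, respectively. Set
\[
\theta(s)=p_w(m+1)+c_g+\frac{s-\alpha}2\ \text{ on }I,\qquad
\theta(s)=p_{w'}(m+1)+c_g+\frac{s-\alpha'}2\ \text{ on }I'.
\]
If $\Delta=\alpha'-\alpha<2$, the intervals overlap and the formulas agree by \eqref{constraint}. Otherwise, use the first formula up to $\alpha'$. By \eqref{constraint}, a jump of $\theta$ at $\alpha'$ can only be upward. Both terms read only the value $(-1)^{m+1}$, and they have sign $-1$, as required. Moreover,
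\[
\tau_2(\alpha+)=2+\xi_v(m)-\xi_w(m+1),\qquad \tau_2(\alpha'+)=2+e+\xi_{v'}(m)-\xi_{w'}(m+1).
\]
Since $\Delta\le7/2$, we have $1/2\le\tau_2\le13/2$ on the active interval.

\emph{Separating terms.} Let $g$ be the number of $(v,w)$, and put $s^*=p_w(m)-a_g$. The positive term uses $\theta$ only on $s^*+[-11,0]$, and the negative term only on $s^*+[0,8]$. Set $\tau_2=\xi_w(m)+3$ on the first interval and $\tau_2=\xi_w(m)+2$ on the second. Then $\theta-c_g$ maps them onto $-(m+1)T+[-12,-1]$ and $-(m+1)T+[0,8]$. There $y_{[T-1]}$ equals $(-1)^m$ and $(-1)^{m+1}$, respectively, as required.

\emph{The remaining times.} Each active interval lies in $-mT-a_g+[-12,10]$. Just before it, let $\tau_2$ rise from $0$ with slope $1/2$ to the required initial value, which is at most $11/2$. At its end, let $\tau_2$ drop to $0$. All of this happens within $-mT-a_g+(-25,25)$. On $-mT+[-14,0)$, let $\tau_2$ rise from $0$ to $7$ with slope $1/2$. These intervals are pairwise disjoint, and we put $\tau_2=0$ at all other times. Then $0\le\tau_2\le7$, all slopes are at most $1/2$, and all jumps are downward. In particular, $\theta$ is increasing.

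\emph{Return terms.} The term of $y_{[\ell]}$ uses $\theta$ on $-mT+[-\ell-\frac14,0]$. At the left end of this interval $\tau_2\le13/2$, and at the right end $\tau_2$ tends to $7$. So $\theta$ maps the interior into $-mT+[-\ell-\frac{27}4,-7]$. Subtracting $c=2T-\ell-\frac{27}4$ gives $-(m+2)T+[0,\ell-\frac14]$, where $y_{[\ell-1/4]}=(-1)^m$, as required.

Hence $\mathcal K\mathcal C\subset\mathcal C$. The map $\mathcal K$ is continuous for locally uniform convergence, and $\mathcal K\mathcal C$ is equi-Lipschitz. The Schauder--Tychonoff theorem gives a solution $\mathbf y\in\mathcal C$ of \eqref{signals}. Let $\mathbf z$ be the corresponding bounded solution of \eqref{error}.

\medskip\noindent\textbf{Step 7: Smoothing the delay.}
The function $\tau_2$ vanishes on $[iT,iT+25]$ for every integer $i$. For $i\ge0$, convolve its restriction to $[iT+10,(i+1)T+10]$ with an even smooth probability density of small support, chosen separately for each $i$. This gives a delay $\tilde\tau_2$ that is $C^\infty$ and admissible on $[0,\infty)$, and equal to $\tau_2$ on $(-\infty,10]$. It differs from $\tau_2$ only near the breakpoints, on a set $E$ whose total measure can be made as small as we wish.

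Let $\tilde{\mathbf z}$ equal $\mathbf z$ on $(-\infty,0]$ and solve \eqref{error} with $\tilde\tau_2$ afterwards. Let $\tilde{\mathbf y}$ and $\tilde{\mathcal K}$ be its signals and its operator. Then
\[
\tilde{\mathbf y}-\mathbf y=\tilde{\mathcal K}(\tilde{\mathbf y}-\mathbf y)+(\tilde{\mathcal K}-\mathcal K)\mathbf y.
\]
Put $M_i=\sup_{t\le i}\max_v|\tilde y_v(t)-y_v(t)|$, so that $M_0=0$. Each term is an average with bounded density, and its interval $[a,b]$ lies in $[1,T]$. Hence
\[
M_{i+1}\le M_i+C_0\,\bigl|E\cap[i-T,i]\bigr|,
\]
where $C_0$ does not depend on $E$. Summing gives $\sup_iM_i\le C_0(T+1)|E|$, which is less than $1/2$ when $|E|$ is small. By \eqref{pattern}, $|\tilde y_o(iT)|\ge1/2$ for all $i\ge0$. If $\tilde{\mathbf z}$ tended to zero, so would $\tilde{\mathbf y}$. This proves (ii).
\end{proof}

The theorem limits what any delay-dependent criterion can achieve.

\begin{cor}\label{cor_main}
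Consider \eqref{agent}--\eqref{protocol} with rational data $(\mathbf A,\mathbf B,\mathbf K_1,\mathbf K_2)$ of arbitrary dimension and the delay class \eqref{class}.
\begin{enumerate}
\item[(a)] No algorithm maps the data to a finite system of polynomial matrix inequalities, with coefficients in $\mathbb Q(\ln2)$, that is feasible exactly when consensus is reached for all admissible delays. This includes LMIs of any computable size.
\item[(b)] No computable function $f$ from the data to the positive integers has the following property: whenever \eqref{error} is exponentially stable, $\|\mathbf z_t\|\le\frac12\|\mathbf z_0\|$ for all $t\ge f$, all solutions and all admissible delays.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Treat $\ln2$ as a parameter. Quantifier elimination \cite{tarski} reduces feasibility to the signs of finitely many rational polynomials at $\ln2$. These signs are computable, because $\ln2$ is computable and transcendental. Consensus would therefore be decidable.

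(b) Suppose that $f$ exists, and consider the system built from $\mathcal R$. If $\mathcal R$ is mortal, every solution has $\|\mathbf z_f\|\le\frac12\|\mathbf z_0\|$. If $\mathcal R$ is immortal, some solution violates this bound, since otherwise iteration would make all solutions tend to zero.

On $[0,f]$, solutions depend continuously on the initial function and the delays in the uniform norm. So a violation exists if and only if one exists for continuous piecewise linear data with rational vertices that obey the bounds \eqref{class}. Such data can be enumerated, and their solutions can be computed to any accuracy. Immortality could thus be confirmed in finite time. The same is true of mortality, and running both searches together contradicts Lemma~\ref{lem_relation}.
\end{proof}

\begin{rem}
The proof uses two different gains, the value $\mu_1=0$, and the absence of a lower bound on $\dot\tau_2$. The bound $\bar\tau_1=\ln2$ is what allows a filter with rational coefficients to have finite memory. The theorem concerns exact decisions. It does not exclude algorithms that approximate a delay margin to a prescribed tolerance.
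\end{rem}

\section{Illustrative Example}
\label{sec:example}
The construction also shows that tests with periodic delays can miss a failure of consensus. Consider the relation
\[
\mathcal R=\bigl\{(\rho,2\rho):\tfrac13\le\rho\le\tfrac12\bigr\}\cup\bigl\{(\rho,\tfrac23\rho):\tfrac12\le\rho\le1\bigr\},
\]
whose multipliers are those of Kari's aperiodic tile set \cite{kari}. Every point of $[1/3,1]$ has a successor in $[1/3,1]$, so $\mathcal R$ is immortal. No chain repeats a point, because $2^i\ne3^j$ for $i\ge1$. By Theorem~\ref{thm_main}(ii), the agents built from $\mathcal R$ fail to reach consensus for some admissible delays.

However, they reach consensus for all admissible delays with $\tau_2$ periodic, and in particular for all constant delays. Suppose otherwise, and let $P$ be a period in the time unit of the proof. Apply Steps 3--5 to the translates of the offending pair of delays. This gives frames $p(m)$ whose second delay is a translate of $\tau_2$. There are $m\ne m'$ and an integer $k$ such that
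\[
p_o(m')=p_o(m)+kP+\delta,\qquad|\delta|<2.
\]
For the constraint $(o,o,w,w,0)$, the intervals in \eqref{rigid} belonging to these two frames overlap modulo $P$. Therefore $p_w(m'+1)=p_w(m+1)+kP+\delta/2$ for every $w\in V$, and so $\xi(m'+1)=\xi(m+1)$. By Lemma~\ref{lem_constraint}(b), a chain of $\mathcal R$ repeats a point, which is impossible.

\section{Conclusion}
\label{sec:conclusion}
We have shown that asymptotic and exponential stability of linear systems with non-uniform time-varying delays are undecidable, already for the two-delay class \eqref{class}. The same is true of consensus between two identical linear agents with individual gains. For these problems, every decidable sufficient condition is conservative on some rational instances, and convergence can be slower than any computable bound. It remains open whether undecidability persists with a common gain, with a single delay, or in a fixed dimension.

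\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem_relation}}
\begin{proof}
Let the tape alphabet be $\{0,\dots,k-1\}$. The maps $\pi_a(x)=(2a+x)/(2k)$ send $[0,1]$ injectively onto pairwise disjoint subintervals of $[0,1]$. Code a half-tape $a_0a_1\dots$ by the limit of $\pi_{a_0}\circ\dots\circ\pi_{a_j}(0)$, and code the states by distinct rationals in $[0,1]$. A configuration is then a triple consisting of the state, the tape to the left of the head, and the tape from the head rightward.

Consider an instruction that reads $a$, writes $a'$ and changes the state from $\kappa$ to $\kappa'$. To a right move and a left move, respectively, associate the pairs
\[
(\kappa,x,\pi_a(y))\mapsto(\kappa',\pi_{a'}(x),y),\qquad (\kappa,\pi_b(x),\pi_a(y))\mapsto(\kappa',x,\pi_b(\pi_{a'}(y))),
\]
where $x,y\in[0,1]$ and $b$ is any symbol. The union over all instructions is a polyhedral relation. A non-halting computation gives an infinite chain.

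Conversely, consider an infinite chain. The maps $\pi_a$ are injective with disjoint images, so a symbol placed on a half-tape is read back unchanged. The symbols read from cells visited for the first time therefore define an initial tape on which the machine never halts. Lemma~\ref{lem_hooper} completes the proof.
\end{proof}

\subsection*{Proof of Lemma \ref{lem_constraint}}
\begin{proof}
Let $\Gamma(X,Y)$ be the condition ``$Y\ge0$, and $Y=0$ if $X<0$.'' Then $\Gamma(0,Y)$ says that $Y\ge0$. The conditions $\Gamma(Y-1,Y)$ and $\Gamma(0,1-Y)$ together say that $Y\in\{0,1\}$.

Membership of $(\rho,\rho')\in[0,1]^{2d}$ in $\mathcal R$ can be expressed with one binary variable $Y_i$ for each polytope. Require $\sum_iY_i=1$, and relax each inequality of the $i$th polytope by a large multiple of $1-Y_i$. Now clear denominators and introduce variables for all partial sums. This gives a finite system of conditions of the forms
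\[
X_i=1,\qquad X_i+X_j=X_k,\qquad\Gamma(X_i,X_j),
\]
whose solution set projects onto $\mathcal R$. We can compute an integer $\nu\ge2$ such that every point of $\mathcal R$ extends to a solution with all $|X_i|\le2^{\nu-2}$. Represent $X_i$ by $\xi_i=2^{-\nu}X_i$, which for these solutions lies in $[-1/4,1/4]$.

In a run, constraints with $e=0$ always hold with equality. We use the following devices, each with new auxiliary variables.
\begin{enumerate}
\item \emph{Halving.} The constraint $(o,v,o,w,0)$ says that $\xi_w^+=\xi_v/2$.
\item \emph{Addition.} The constraints $(o,i,o,w,0)$ and $(j,k,o,w,0)$ say that $\xi_w^+=\xi_i/2$ and $\xi_i+\xi_j=\xi_k$.
\item \emph{Constants.} The constraint $(o,o,o,w,1)$ says that $\xi_w^+=1/2$. Additions then define the constants $1,\frac14,\frac18,\dots,2^{-\nu}$.
\item \emph{The condition $\Gamma(\xi_i,\xi_j)$.} Impose $\xi_{i'}^+=\xi_i/2$ and $\xi_{j'}^+=\xi_j/2$ by halving, and $\xi_w=1+\xi_{i'}+\xi_{j'}$ by two additions. The constraint $(o,i,o,w,2)$ then says that $1+(\xi_i+\xi_j)/2\ge1+\xi_i/2$, with equality when $\xi_i<0$. This is $\Gamma(\xi_i,\xi_j)$, which is equivalent to $\Gamma(X_i,X_j)$.
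\item \emph{Passing to the next index.} A halving followed by a doubling says that a coordinate of $\rho$ at index $m+1$ equals the corresponding coordinate of $\rho'$ at index $m$.
\end{enumerate}

In a run indexed by $m\ge0$, all these conditions hold for $m\ge1$. This proves (b), where $\Pi$ selects the variables representing $\rho$ and multiplies them by $2^\nu$.

For (a), take a chain indexed by $\mathbb Z$. Extend each consecutive pair to a solution $X$ with the bound above, and define the auxiliary variables by the stated formulas. The constants lie in $[0,1]$, the sums in device 4 lie in $[3/4,5/4]$, and halving preserves $[-1/4,5/4]$. So all entries lie in $[-1/4,5/4]$, and the sequence is a run.
\end{proof}

\subsection*{Proof of Lemma \ref{lem_kernel}}
\begin{proof}
Put $\beta=8q+16$ and
\[
\psi(t)=e^{-\beta t}(1-e^{-t})^q(2e^{-t}-1)^q .
\]
This function is positive on $(0,h)$ and negative on $(h,\infty)$, and it has zeros of order $q$ at $0$ and $h$. Define
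\[
P_\sigma(t)=2e^{-t}\mathbf 1_{t\ge0}-e^{-(t-\sigma)}\mathbf 1_{t\ge\sigma},\qquad
Q_\sigma(t)=\psi(t)\mathbf 1_{t\ge0}-\psi(t-\sigma+h)\mathbf 1_{t\ge\sigma}.
\]
For every $\sigma$, their integrals are $1$ and $Z=\int_0^h\psi$, a positive rational number. Let $\phi_\sigma=Z^{-1}P_\sigma*Q_\sigma$, which has integral $1$.

Since $e^{-h}=1/2$, both $\psi(t)$ and $\psi(t+h)$ are rational linear combinations of the functions $e^{-jt}$ with integers $j\ge\beta$. Both vanish to order $q$ at $0$, so their Laplace transforms have relative degree $q+1$. The transform of $P_\sigma$ is $(2-e^{-s\sigma})/(s+1)$. Hence the transform of $\phi_\sigma$ has the required form.

If $\sigma=h$, then $P_\sigma$ and $Q_\sigma$ are positive on $(0,h)$ and vanish outside $[0,h]$. This proves the claim about $\phi_h$.

Now let $\delta=h-\sigma>0$. For $t\ge0$, $e^tP_\sigma(t)$ equals $2$ or $e^h-e^\sigma$, so $\delta\le e^tP_\sigma(t)\le2$. On $(0,h)$ we have $Q_\sigma\ge\psi>0$, and therefore $\phi_\sigma>0$ on $(0,h]$. For $t>h$ we have $Q_\sigma(t)=\psi(t)-\psi(t+\delta)$, which gives
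\[
\int_h^\infty e^u|Q_\sigma(u)|\,du\le\delta\int_h^\infty e^u|\psi'(u)|\,du .
\]
Thus, for $t>h$,
\begin{equation}
Ze^t\phi_\sigma(t)\ \ge\ \delta\left(\int_0^he^u\psi(u)\,du-2\int_h^\infty e^u|\psi'(u)|\,du\right).
\label{positivity}
\end{equation}
In the first integral, substitute $x=e^{-u}$ and keep only $2/3\le x\le5/6$, where $(1-x)(2x-1)\ge1/9$. This shows that the integral is at least $\frac16(2/3)^\beta9^{-q}$. Since $|\psi'(u)|\le(\beta+3q)e^{-\beta u}$ and $\beta+3q\le2(\beta-1)$, the subtracted quantity is at most $8\cdot2^{-\beta}$. Finally, $(4/3)^8>9$ gives $(4/3)^\beta>48\cdot9^q$. So the right side of \eqref{positivity} is positive.
\end{proof}

\end{document}
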